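# BALANCED SAMPLED SOFTMAX: THE OPTIMAL NUMBER OF CANDIDATES IN EVERY DIMENSION AND AT EVERY ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampled softmax replaces the sum over a vocabulary by a weighted sum over a few candidates, shared by many positions. Head-tail sampled softmax (HTSS) keeps that sum unbiased and gives a representation gradient with bias and variance $O(1/M)$ from $M$ independent draws, so root-mean-square error $\varepsilon$ costs order $\varepsilon^{-2}$ candidates. We determine the least possible cost. For embeddings in the unit ball of $\mathbb R^d$ and contexts of norm at most $R$, it is

$$\Theta_R\!\left(\min\left\{\varepsilon^{-2},\ \binom{d+k-1}{k-1}+\binom{d+k}{k}\frac{\varepsilon_k}{\varepsilon}\right\}\right),\qquad \varepsilon_k=\frac{\sqrt{k(d+k)}\,R^k}{d(d+2)\cdots(d+2k-2)},$$

where $k\ge1$ is the first index with $\varepsilon_k\le\varepsilon$. This holds for all $d\ge2$ and $0<\varepsilon\le1$, with constants that depend on $R$ alone. The upper bound is attained by a *balanced* tail with nonnegative, exactly unbiased weights. Its gradient has bias and mean squared error $O(d/M^2)$, and $\exp(-\Omega(M^{1/d}\log M))$ in fixed dimension. The lower bound covers every nonnegative weighting chosen without seeing the context, biased or not.

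## 1 INTRODUCTION

A softmax output layer needs two sums over the vocabulary at each position: the partition function, and the score-weighted sum of embeddings that drives the backbone. Sampled softmax estimates both from one candidate set per micro-batch. The size of that set is the cost of the layer.

HTSS (Anonymous, 2026) scores $K$ frequent tokens exactly and draws $M$ more independently. Its main theorem (Proposition 1 and Corollary 1 there) shows that both sums are estimated without bias, and that the gradient has bias and variance $O(1/M)$ to leading order. The head improves the constant in this rate but leaves the exponent unchanged.

Independent draws ignore the fact that every summand is a smooth function of a $d$-dimensional embedding. Work on attention coresets uses this fact. At a fixed context radius it gives $O(\sqrt d/\varepsilon)$ candidates (Liberty et al., 2026), and smaller summaries when $d$ is polylogarithmic in $1/\varepsilon$ (Chen et al., 2026). The bounds in the latter regime match only up to a factor $\varepsilon^{-o(1)}$, and only in part of the regime.

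We find the optimal candidate count for the softmax gradient up to a constant factor, over the whole range of $d$ and $\varepsilon$. The unbiasedness that HTSS guarantees can be kept at that count.

**Contributions.** (i) We replace the independent tail of HTSS by a dependent one. It keeps the head and the unbiasedness, and has non-asymptotic rates faster than $1/M$ once $M\gg d$ (§3.2, Theorem 1). (ii) We prove a matching lower bound with no logarithmic gap (§3.3, Theorem 2). (iii) We identify where the known counts $\varepsilon^{-2}$ and $\sqrt d/\varepsilon$ are optimal and where they stop being so (§4, Corollary 1).

## 2 RELATED WORK

**Sampled softmax.** Importance sampling of the partition function goes back to Bengio & Senécal (2008). Botev et al. (2017) sum a chosen set exactly, and HTSS takes that set to be the frequent tokens. Agapiou et al. (2017) give non-asymptotic $O(1/M)$ bounds for self-normalized importance sampling, and we use their argument to pass from the two sums to their ratio. Lin et al. (2025) show that sampled estimators of the softmax itself must be biased. Context-dependent proposals (Blanc & Rendle, 2018) fall outside our model, in which positions share their candidates.

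**Attention coresets.** Up to the target's embedding, the softmax gradient is an attention output whose values equal its keys. Kochetkova et al. (2025) compress attention by vector balancing. Liberty et al. (2026) obtain subsets of size $O(\sqrt d\,\exp(R+o(R))/\varepsilon)$ that serve all queries simultaneously, and Cohen (2026) gives refinements and efficient constructions. The lower bound of Liberty et al. addresses large $R$; at fixed $R$ it is at most of order $d$, however small $\varepsilon$ is. Schröder & Mackey (2026) obtain superpolynomial error decay from weighted coresets under boundedness conditions.

**Exact moments with a balanced remainder.** The closest work is Chen et al. (2026). They store low-order moments exactly and compress the Taylor remainder by discrepancy methods. For streams of length $n$, with $\varepsilon=n^{-\Theta(1)}$ and $d=\log^a n$, this takes space $\varepsilon^{-(1-1/a)+o(1)}$ for $a>1$. They match the exponent for $a>2$ using Hermite expansions. Our split into an exact part and a balanced remainder is their idea. Their setting allows separate values, a growing radius and arbitrary data structures, so our theorems do not imply theirs. For weighted candidates at fixed radius, we remove the $\varepsilon^{-o(1)}$ gap and every restriction relating $d$ to $\varepsilon$. This requires replacing the Taylor coefficients, which can be too large by an unbounded factor (§4).

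**Balanced sampling and rounding.** Unbiased samples that preserve prescribed totals are the subject of the cube method (Deville & Tillé, 2004). Bansal (2019) adds variance and tail control through sub-isotropic rounding, and our Lemma 1 is a version of his result. Hayakawa et al. (2022) build positive quadrature rules by matching leading kernel eigenfunctions. Our lower bound turns spectral information into a hard finite instance by restricted invertibility, as Nikolov & Talwar (2015) do for hereditary discrepancy.

## 3 METHOD

**Notation.** The vocabulary $\mathcal V$ has $V$ tokens, with embeddings $e_c\in\mathbb R^d$ of norm at most 1. A context $h$ gives scores $s_c=\langle e_c,h\rangle$. Put $Z=\sum_c\exp(s_c)$, $\mu=\sum_c\exp(s_c)e_c$ and $p_c=\exp(s_c)/Z$. For a target $t$, the cross-entropy gradient is $\nabla_h=\mu/Z-e_t$.

### 3.1 ONE FAMILY OF ESTIMATORS

A *sampler with $N$ candidates* is a random nonzero vector $\omega\in[0,\infty)^{\mathcal V}$ with at most $N$ nonzero entries. Its law may depend on the embeddings but not on $h$. It defines

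$$\hat Z=\sum_c\omega_c\exp(s_c),\qquad \hat\mu=\sum_c\omega_c\exp(s_c)e_c,\qquad \hat p_c=\frac{\omega_c\exp(s_c)}{\hat Z}.\tag{1}$$

The sampled loss is $-s_t+\log\hat Z$. The error of its gradient in $h$ is

$$\Delta(h)=\hat\mu/\hat Z-\mu/Z.$$

**(a) Cross-entropy** takes $\omega\equiv1$.

**(b) HTSS** has a head $H$ of size $K$ and a proposal $q_{\rm tail}$ on $T=\mathcal V\setminus H$. Its weights $\omega^{\rm iid}$ equal 1 on $H$. On $T$ they are the counts from $M$ independent draws, divided by $Mq_{\rm tail}(c)$. HTSS then resets the target's weight to 1.

The $1/M$ rate of (b) is attained in every dimension. Take a uniform proposal, $h=0$, $t\in H$, and tail embeddings split evenly between a unit vector and its negative. Then $\mathbb E\|\Delta\|^2=(1-K/V)^2/M$.

### 3.2 BALANCING THE TAIL

We lift each embedding to the unit sphere of $\mathbb R^{d+1}$ and expand $\exp(s_c)$ in spherical harmonics. We then form a space $F$ of at most $M$ functions of the token. It contains the harmonics of low degree and the leading principal components of all remaining degrees. Finally, we round the inclusion probabilities jointly so that

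$$\mathbb E\,\omega_c=1\quad\text{for all }c,\qquad \sum_c\omega_cg_c=\sum_cg_c\quad\text{for all }g\in F.$$

Only the part of a summand outside $F$ contributes variance. The sampler uses at most $K+8M$ candidates. For every summand, its variance is at most four times that of $\omega^{\rm iid}$ with $M$ draws, with no condition on $\|h\|$.

We do not reset the target's weight, since that would break the balance. The target enters through $-s_t$ and through its sampled weight, if it has one.

### 3.3 HOW MANY CANDIDATES ARE NEEDED

Fix $R>0$. Let $N^*(d,\varepsilon)$ be the least $N$ such that every finite vocabulary in the unit ball of $\mathbb R^d$ has a sampler with $N$ candidates and

$$\sup_{\|h\|\le R}\mathbb E\|\Delta(h)\|^2\le\varepsilon^2.$$

Define

$$D_m=\binom{d+m}{m},\qquad \pi_m(p)=\prod_{i=0}^{m-1}\frac1{p+2i},\qquad \varepsilon_m=\sqrt{m(d+m)}\,R^m\pi_m(d),\qquad b_m=D_m\varepsilon_m.$$

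Let $k$ be the least positive integer with $\varepsilon_k\le\varepsilon$, and set

$$\Phi(d,\varepsilon)=\min\{\varepsilon^{-2},\ D_{k-1}+b_k/\varepsilon\}.\tag{2}$$

**The balanced tail is optimal.** Theorems 1 and 2 give constants $c_R,C_R>0$ such that

$$\boxed{\;c_R\,\Phi(d,\varepsilon)\le N^*(d,\varepsilon)\le C_R\,\Phi(d,\varepsilon)\qquad\text{for all }d\ge2,\ 0<\varepsilon\le1.\;}\tag{3}$$

The term $D_{k-1}$ pays for summing the degrees below $k$ exactly, and $b_k/\varepsilon$ pays for balancing the rest. At this count the gradient's bias is at most $\varepsilon^2$.

## 4 REGIMES

**Setup.** We keep $R$ fixed and write $L=\log(1/\varepsilon)$. Table 1 evaluates Eq. (3) in four regimes (Corollary 1). Independent draws need order $\varepsilon^{-2}$ candidates in each.

Table 1: **The optimal candidate count.** Constants in the last three rows may also depend on $\alpha$, $a$ and $d$, respectively.

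| Regime | $N^*(d,\varepsilon)$ |
|---|---|
| $\varepsilon\ge d^{-1/2}$ | $\Theta(\varepsilon^{-2})$ |
| $d^{-\alpha}\le\varepsilon\le d^{-1/2}$ | $\Theta(\sqrt d/\varepsilon)$ |
| $d=\lceil L^a\rceil$, $a>1$, $\varepsilon\to0$ | $\varepsilon^{-(1-1/a)+o(1)}$, given up to constants by Eq. (2) |
| $d$ fixed, $\varepsilon\to0$ | $\Theta\big((L/\log L)^d\big)$ |

**Takeaway.** The $1/M$ rate for mean squared error is optimal when $M=O(d)$ and improvable beyond that. The count $\sqrt d/\varepsilon$ takes over until $1/\varepsilon$ becomes superpolynomial in $d$, after which it too is off by an unbounded factor.

**Taylor coefficients overstate the cost.** For $k\le d$, Eqs. (11) and (12) below give

$$b_k=\Theta\Big(\sqrt{kd}\,\frac{R^k}{k!}A_k(d)\Big),\qquad A_k(d)=\prod_{i=0}^{k-2}\Big(1-\frac{i+1}{d+2i}\Big)\le\exp\Big(-\frac{k(k-1)}{6d}\Big).$$

The factor $A_k(d)$ tends to zero when $k\gg\sqrt d$. In the third row of Table 1 this happens for $1<a<2$.

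## 5 CONCLUSION

Choosing the tail jointly keeps both vocabulary sums unbiased and improves the rate of the gradient as soon as the candidate count is large compared with the dimension. At fixed radius, Eq. (2) is the optimal count up to a constant factor.

**Limitations.** The constants grow quickly with $R$, and we have not optimized them. Trained language models can have large logit ranges, so we claim no training speedup. We count scored candidates and not the cost of constructing the sampler. That sampler depends on the embeddings; a stale one stays unbiased and keeps the variance comparison of §3.2, but may lose the faster rate. Our error bounds hold in expectation at each context, and the faster variance rate concerns $\hat Z$ and the representation gradient, not individual embedding rows.

## A THEORY

App. §A.1 constructs the sampler, App. §A.2 proves the lower bound, and App. §A.3 derives Table 1.

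**Standing assumptions and notation.** Throughout, $d\ge2$ and $0<\varepsilon\le1$. We write $x\lesssim y$ when $x\le Cy$ for a constant $C$ depending only on $R$. For $m\ge1$,

$$\frac{b_{m+1}}{b_m}=\sqrt{\frac{(m+1)(d+m+1)}{m(d+m)}}\cdot\frac{d+m+1}{d+2m}\cdot\frac R{m+1}\le\frac{2R}{m+1}.\tag{4}$$

In particular, $\sum_{m\ge k}b_m\le\exp(2R)\,b_k$.

We use three published results.

* **Sub-isotropic directions** (Bansal & Garg, 2017; Bansal, 2019, Theorem 2.5). If $W\subset\mathbb R^s$ is a subspace of dimension at most $s/2$, there is a nonzero positive semidefinite $U$ that vanishes on $W$ and satisfies $U\preceq4\operatorname{diag}(U)$.
* **Restricted invertibility** (Spielman & Srivastava, 2012). If $z_1,\dots,z_r\in\mathbb R^n$ satisfy $\frac1r\sum_iz_iz_i^\top=I$, then some $\lfloor n/4\rfloor$ of them have a Gram matrix with all eigenvalues at least $n/4$.
* **Poincaré inequality** (Payne & Weinberger, 1960). If $\nu$ is uniform on a Euclidean ball of radius $R$, in any dimension, then $\operatorname{Var}_\nu(g)\le R^2\,\mathbb E_\nu\|\nabla g\|^2$ for smooth $g$.

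We also use classical facts about spherical harmonics (see Dai & Xu, 2013). For $p\ge2$, the homogeneous harmonic polynomials of degree $m$ on $\mathbb R^p$ form a space of dimension

$$n_0(p)=1,\qquad n_m(p)=\frac{p+2m-2}{m!}\prod_{i=0}^{m-2}(p-1+i)\quad(m\ge1).\tag{5}$$

These dimensions satisfy $\sum_{l\le m}n_l(p)=\binom{p-1+m}{p-1}+\binom{p-2+m}{p-1}$.

Let $\|\cdot\|_{\mathbb S}$ be the $L^2$ norm for the uniform probability on the unit sphere. Harmonics of different degrees are orthogonal, and one of degree $m$ has $\|\nabla P\|_{\mathbb S}^2=m(p+2m-2)\|P\|_{\mathbb S}^2$. If $Y_m=(Y_{m,i})_i$ lists an orthonormal basis in degree $m$, then

$$\|Y_m(y)\|^2=n_m(p)\|y\|^{2m},\qquad \sum_i\|\nabla Y_{m,i}(y)\|^2=n_m(p)\,m(p+2m-2)\|y\|^{2m-2}.\tag{6}$$

Gegenbauer's expansion of the exponential, with the Bessel series written out, is

$$\exp\langle x,y\rangle=\sum_{m,a\ge0}\frac{\pi_{m+a}(p)}{2^a\,a!}\,\|x\|^{2a}\|y\|^{2a}\,\langle Y_m(x),Y_m(y)\rangle.\tag{7}$$

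### A.1 UNBIASEDNESS AND THE UPPER BOUND

We first give the rounding step and the space to be balanced.

**Lemma 1** (balanced rounding, after Bansal, 2019)**.** *Let $x\in[0,1]^{\mathcal V}$, and let $W\subset\mathbb R^{\mathcal V}$ be a subspace of dimension at most $n$. There is a random $\xi\in[0,1]^{\mathcal V}$ with mean $x$ and*

$$\operatorname{Cov}(\xi)\preceq4\operatorname{diag}\big(x_c(1-x_c)\big),$$

*such that almost surely $\xi-x\perp W$ and at most $2n$ coordinates of $\xi$ lie in $(0,1)$.*

*Proof.* Consider the laws on $\{y\in[0,1]^{\mathcal V}:y-x\perp W\}$ that have mean $x$ and covariance $\Sigma\preceq4\operatorname{diag}(\Sigma)$. They form a weakly compact set containing the point mass at $x$. Choose one that maximizes $\operatorname{tr}\Sigma$.

Suppose that more than $2n$ coordinates are fractional with positive probability. Then there are a set $S$ with $|S|>2n$ and a $\delta>0$ such that the event $B=\{\delta\le\xi_c\le1-\delta\text{ for all }c\in S\}$ has positive probability. Take a sub-isotropic $U$ for the restriction of $W$ to $S$, and extend it by zero.

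Let $\sigma$ be an independent vector of uniform signs. For small $\eta>0$, the vector $\xi+\eta\mathbf 1_BU^{1/2}\sigma$ stays in the polytope. It has mean $x$ and covariance $\Sigma+\eta^2\Pr(B)U$. Its law is admissible and has larger trace, a contradiction. Finally, $\Sigma_{cc}\le x_c(1-x_c)$ because $\xi_c\in[0,1]$. □

For a context $h$, define $f_0(c)=\exp(s_c)$ and $f_i(c)=e_{c,i}\exp(s_c)$ for $1\le i\le d$. Distances between functions on $\mathcal V$ use the norm $(V^{-1}\sum_cf(c)^2)^{1/2}$.

**Lemma 2** (one space for all contexts)**.** *Let $k\ge1$ and $M\ge4D_{k-1}$. There is a subspace $F\subset\mathbb R^{\mathcal V}$ of dimension at most $M$, containing the constants, such that*

$$\sum_{i=0}^d\operatorname{dist}(f_i,F)^2\lesssim b_k^2/M\qquad\text{whenever }\|h\|\le R.$$

*Proof. Lifting.* Work in dimension $p=d+1$, with the unit vectors $\tilde e_c=(e_c,\sqrt{1-\|e_c\|^2})$ and with $\tilde h=(h,0)$. Abbreviate $n_m=n_m(d+1)$, and put

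$$\psi_m(c)=\frac{Y_m(\tilde e_c)}{\sqrt{n_m}},\qquad \phi_m(h)=\sqrt{n_m}\,g_m(\|h\|^2)\,Y_m(\tilde h),\qquad g_m(u)=\sum_{a\ge0}\frac{\pi_{m+a}(d+1)\,u^a}{2^a\,a!}.$$

Then $\|\psi_m(c)\|=1$, and Eq. (7) gives $f_0(c)=\sum_m\langle\psi_m(c),\phi_m(h)\rangle$.

For $u\ge0$, both $g_m(u)$ and $g_m'(u)$ are at most $\pi_m(d)\exp(u/2)$. Also $n_m\le D_m$, since $D_m$ is the dimension of all homogeneous polynomials of degree $m$ on $\mathbb R^{d+1}$. By Eq. (6), for $m\ge1$ and $\|h\|\le R$,

$$\|\phi_m\|^2+\sum_{i=1}^d\|\partial_i\phi_m\|^2\lesssim m(d+m)\,n_m^2\,\pi_m(d)^2R^{2m}\le b_m^2.$$

The series may therefore be differentiated termwise in $h$, and its $i$th derivative is $f_i$.

*The remainder.* Let $S=\sum_{m\ge k}b_m\lesssim b_k$. Form the unit vectors $\psi(c)=(\sqrt{b_m/S}\,\psi_m(c))_{m\ge k}$ in the Hilbert direct sum. Put $a_0=(\sqrt{S/b_m}\,\phi_m(h))_{m\ge k}$ and $a_i=(\sqrt{S/b_m}\,\partial_i\phi_m(h))_{m\ge k}$. Then $f_i(c)$ is a combination of harmonics of degree below $k$ at $\tilde e_c$, plus $\langle a_i,\psi(c)\rangle$. Moreover,

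$$\sum_{i=0}^d\|a_i\|^2\lesssim\sum_{m\ge k}\frac S{b_m}\,b_m^2=S^2.$$

*The space.* The operator $V^{-1}\sum_c\psi(c)\otimes\psi(c)$ has trace 1. With $J=\lfloor M/2\rfloor$, its $(J+1)$st eigenvalue is thus at most $2/M$. Let $F$ be spanned by the harmonics of degree below $k$ and by the functions $c\mapsto\langle u,\psi(c)\rangle$ for the $J$ leading eigenvectors $u$. Then $\dim F\le2D_{k-1}+J\le M$, and $\operatorname{dist}(f_i,F)^2\le2\|a_i\|^2/M$. □

**Theorem 1** (guarantees of the balanced tail)**.** *There is a constant $C_R$ with the following property. Let $M\ge C_R\Phi(d,\varepsilon)$ be an integer. For any embeddings in the unit ball, any head $H\subsetneq\mathcal V$ of size $K$ and any full-support $q_{\rm tail}$, there is a sampler $\omega$ with $K+8M$ candidates, equal to 1 on $H$, such that:*

*(i) $\mathbb E\,\omega_c=1$ for all $c$. Hence $\hat Z$ and $\hat\mu$ are unbiased at every $h\in\mathbb R^d$.*

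*(ii) $\operatorname{Var}\big(\sum_c\omega_cf(c)\big)\le4\operatorname{Var}\big(\sum_c\omega_c^{\rm iid}f(c)\big)$ for every $f:\mathcal V\to\mathbb R$.*

*(iii) For every $\|h\|\le R$, each of*

$$\mathbb E\|\Delta(h)\|^2,\qquad\|\mathbb E\,\Delta(h)\|,\qquad\operatorname{Var}(\hat Z)/Z^2,\qquad|\mathbb E\log\hat Z-\log Z|$$

*is at most $\varepsilon^2$, and $\sum_c|\mathbb E\,\hat p_c-p_c|\le\varepsilon$.*

Since $\Phi\ge1$, the case $H=\emptyset$ gives the upper bound in Eq. (3), after enlarging the constant.

*Proof. Construction.* If $\Phi=\varepsilon^{-2}$, let $F$ be the constants. Otherwise take $F$ from Lemma 2, with the $k$ of Eq. (2); this is allowed when $C_R\ge4$. Extend $q_{\rm tail}$ by zero on $H$ and put $F'=F+\operatorname{span}(q_{\rm tail})$. Set

$$x_c=1\ \text{ on }H,\qquad x_c=\min\{1,\ M/V+Mq_{\rm tail}(c)\}\ \text{ on }T.$$

Apply Lemma 1 to the span of the all-ones vector and the vectors $(g(c)/x_c)_c$ for $g\in F'$. This span has dimension at most $M+2$. Let $\omega_c=\xi_c/x_c$.

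Then (i) holds and $\omega=1$ on $H$. Every $g\in F'$ is summed exactly, so in particular $\sum_c\omega_c=V$. At most $\sum_c\xi_c=\sum_cx_c\le K+2M$ coordinates of $\xi$ equal 1, and at most $2M+4$ are fractional. This gives at most $K+8M$ candidates.

*Variance.* For every $f$ and every $g\in F'$,

$$\operatorname{Var}\Big(\sum_c\omega_cf(c)\Big)\le4\sum_c\frac{1-x_c}{x_c}\,\big(f(c)-g(c)\big)^2.\tag{8}$$

The factor $(1-x_c)/x_c$ vanishes on $H$ and is at most $1/(Mq_{\rm tail}(c))$ on $T$. Taking $g=\big(\sum_{c\in T}f(c)\big)q_{\rm tail}$ proves (ii).

The same factor is also at most $V/M$. Hence

$$v:=\frac{\operatorname{Var}(\hat Z)+\operatorname{tr}\operatorname{Cov}(\hat\mu)}{V^2}\le\frac4M\sum_{i=0}^d\operatorname{dist}(f_i,F)^2.$$

For $\|h\|\le R$, this is at most $8\exp(2R)/M$ for the first choice of $F$, and $\lesssim b_k^2/M^2$ for the second. In both cases, a large enough $C_R$ gives $v\le\exp(-4R)\,\varepsilon^2/16$.

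*The ratio.* Put $X=\hat Z/Z-1$ and $G=(\hat\mu-\mu)/Z-X\mu/Z$, and let $\|\cdot\|_2$ denote the root mean square. Since $Z\ge V\exp(-R)$ and $\|\mu/Z\|\le1$, we have

$$\|X\|_2\le\exp(-R)\,\varepsilon/4,\qquad\|G\|_2\le\varepsilon/2.$$

The identity $(1+X)\Delta=G$ gives $\Delta=G-X\Delta$. Nonnegative weights give $\|\Delta\|\le2$, and $\mathbb EG=0$. Therefore

$$\|\Delta\|_2\le\|G\|_2+2\|X\|_2\le\varepsilon,\qquad\|\mathbb E\Delta\|\le\|X\|_2\|\Delta\|_2\le\varepsilon^2.$$

Because $\sum_c\omega_c=V$, we have $1+X\ge\exp(-2R)$. Thus $0\le X-\log(1+X)\le\exp(2R)X^2/2$, and taking expectations bounds the bias of $\log\hat Z$. Finally, $(1+X)\hat p_c=\omega_cp_c$ gives $\mathbb E\hat p_c-p_c=-\mathbb E[X\hat p_c]$. The absolute values sum to at most $\mathbb E|X|\le\varepsilon$. □

### A.2 NO SAMPLER DOES BETTER

**Theorem 2** (matching lower bound)**.** *$N^*(d,\varepsilon)\gtrsim\Phi(d,\varepsilon)$.*

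We reduce the theorem to finding many directions in which the summands vary by order $\varepsilon$. Let $\nu$ be uniform on the ball of radius $R$ in a coordinate subspace $\mathbb R^j\subset\mathbb R^d$. For $\|e\|\le1$, define

$$v_e(h)=\exp\langle e,h\rangle\,(1,e)\ \in L^2(\nu;\mathbb R^{1+d}).$$

This lists a summand together with its full gradient in $\mathbb R^d$. Call $(n,\lambda)$ a *witness* if there are such a $\nu$, a distribution $q$ on the unit ball, and an $n$-dimensional subspace $\mathcal U\subset L^2(\nu;\mathbb R^{1+d})$ with

$$\mathbb E_{e\sim q}\langle u,v_e\rangle^2\ge\lambda\|u\|^2\qquad\text{for all }u\in\mathcal U.$$

**Lemma 3** (from a witness to a hard vocabulary)**.** *If $(n,\lambda)$ is a witness with $\lambda>0$, then $N^*(d,\varepsilon)\gtrsim n\min\{1,\lambda/\varepsilon^2\}$.*

*Proof. The vocabulary.* Write $N=N^*(d,\varepsilon)$. We may assume $N\le n/8$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$. By the law of large numbers, some finite list of embeddings gives vectors $\Pi v_e$ whose empirical second moment $\Sigma$ is at least $\lambda/2$ on $\mathcal U$. Apply restricted invertibility to the vectors $\Sigma^{-1/2}\Pi v_e$, and keep $V=2N$ of the selected embeddings. They satisfy

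$$\Big\|\sum_ca_cv_{e_c}\Big\|^2\ge\frac{n\lambda}8\sum_ca_c^2\qquad\text{for all }a\in\mathbb R^V.\tag{9}$$

*Any weights fail.* Fix a nonzero $\omega\ge0$ with at most $N$ nonzero entries. Scaling does not change $\Delta$, so assume $\sum_c\omega_c=1$. Put $\bar Z=Z/V$, $\rho=\hat Z/\bar Z$ and $\bar\rho=\mathbb E_\nu\rho$. On the ball of radius $R$ we have $\exp(-2R)\le\rho\le\exp(2R)$ and $\nabla\rho=\rho\Delta$. The Poincaré inequality gives

$$\mathbb E_\nu(\rho-\bar\rho)^2\lesssim\mathbb E_\nu\|\Delta\|^2.$$

Let $a_c=\omega_c-\bar\rho/V$. At least $N$ of the weights vanish, so $\sum_ca_c^2\ge\bar\rho^2/(4N)\gtrsim1/N$. The two components of $\sum_ca_cv_{e_c}$ are

$$(\rho-\bar\rho)\bar Z\qquad\text{and}\qquad(\rho-\bar\rho)\nabla\bar Z+\hat Z\Delta.$$

Each of $\bar Z$, $\|\nabla\bar Z\|$ and $\hat Z$ is at most $\exp(R)$. Equation (9) therefore yields $\mathbb E_\nu\|\Delta\|^2\gtrsim n\lambda/N$.

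This holds for every realization of every sampler with $N$ candidates. Averaging over a sampler that achieves error $\varepsilon$ gives $\varepsilon^2\gtrsim n\lambda/N$. □

**Lemma 4** (witnesses of a single degree)**.** *Let $2\le j\le d$. The following are witnesses.*

*(a) For $m\ge1$: $\quad n=n_m(j)$ and $\lambda=mj\,\pi_m(j)^2R^{2m-2}$.*

*(b) For $m\ge2$ and $1\le s\le d-j$: $\quad n=s\,n_{m-1}(j)$ and $\lambda=\dfrac{\pi_{m-1}(j)^2R^{2m-2}}{3ms}\cdot\dfrac j{j+2m-2}$.*

*Proof.* Let $\nu$ be uniform on the ball of radius $R$ in $\mathbb R^j$, and put

$$\tau=\mathbb E_\nu\|h\|^{2m-2}=R^{2m-2}\frac j{j+2m-2}.$$

For a harmonic $P$ of degree $m-1$ and $x\in\mathbb R^j$, Eq. (7) gives

$$\mathbb E_\nu\big[P(h)\exp\langle x,h\rangle\big]=\kappa(\|x\|)\,P(x),\qquad\kappa(\|x\|)\ge\pi_{m-1}(j)\,\tau,\tag{10}$$

where $\kappa$ does not depend on $P$. The inequality keeps only the term $a=0$.

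(a) Let $q$ be uniform on the unit sphere of $\mathbb R^j$. Let $\mathcal U$ consist of the functions $u=(0,\nabla P)$ with $P$ harmonic of degree $m$ on $\mathbb R^j$. Each $\partial_iP$ is harmonic of degree $m-1$. Equation (10) and Euler's identity give $\langle u,v_e\rangle=m\kappa(1)P(e)$, while $\|u\|^2=m(j+2m-2)\,\tau\|P\|_{\mathbb S}^2$. Thus

$$\frac{\mathbb E_q\langle u,v_e\rangle^2}{\|u\|^2}\ge\frac{m\,\pi_{m-1}(j)^2\,\tau}{j+2m-2}=\lambda.$$

(b) Let $w_1,\dots,w_s$ be coordinate vectors orthogonal to $\mathbb R^j$. Draw

$$e=\sqrt{1-1/m}\;x+w_i/\sqrt m,$$

with $x$ uniform on the unit sphere of $\mathbb R^j$ and $i$ independent and uniform. Let $\mathcal U$ consist of the functions $u=(0,\sum_iP_iw_i)$ with each $P_i$ harmonic of degree $m-1$. Then $\|u\|^2=\tau\sum_i\|P_i\|_{\mathbb S}^2$. By Eq. (10),

$$\mathbb E_q\langle u,v_e\rangle^2\ge\frac{(1-1/m)^{m-1}}{ms}\,\pi_{m-1}(j)^2\,\tau^2\sum_i\|P_i\|_{\mathbb S}^2.$$

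It remains to use $(1-1/m)^{m-1}\ge1/3$. □

By varying $j$ we can fill the gap between consecutive degrees. Equation (5) gives, for $m\ge1$ and $j\ge2$,

$$n_m(j)\,\pi_m(j)=\frac{A_m(j)}{m!},\qquad A_m(j)=\prod_{i=0}^{m-2}\frac{j-1+i}{j+2i}\le1.\tag{11}$$

For $1\le m\le d$ it gives

$$\frac{n_m(d)}{D_m}=\frac{(d+2m-2)\,d\,(d-1)}{(d+m-2)(d+m-1)(d+m)}\in[\tfrac16,1].\tag{12}$$

Finally, for $m\ge1$ and $j\ge2$,

$$1+\frac{m-1}{j-1}\le\frac{n_m(j+1)}{n_m(j)}\le2\Big(1+\frac{m-1}{j-1}\Big).\tag{13}$$

**Lemma 5** (witnesses between two degrees)**.** *There is an absolute constant $d_0$ such that the following holds. If $d\ge d_0$, $2\le k\le d$ and $D_{k-1}\le Q\le D_k$, there is a witness with $Q/8\le n\le Q$ and $n\sqrt\lambda\gtrsim b_k$.*

*Proof.* By Eqs. (11) and (12), $b_k\lesssim\sqrt{kd}\,R^kA_k(d)/k!$. Put $j_0=\lceil d/2\rceil$. Since $\log(1+(k-1)/d)\ge k/(4d)$, Eq. (13) gives

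$$\log\frac{n_k(d)}{n_k(j)}\ge\frac{(d-j)k}{4d}\qquad(2\le j\le d).\tag{14}$$

*Case 1: $Q\ge n_k(j_0)$.* Take the largest $j\in[j_0,d]$ with $n:=n_k(j)\le Q$. Then $n\ge Q/8$, by Eq. (12) if $j=d$ and by Eq. (13) otherwise. Hence

$$\frac{n_k(d)}{n_k(j)}\le\frac{8D_k}{D_{k-1}}\le\frac{16d}k,$$

and Eq. (14) gives $(d-j)k/d\le4\log(16d/k)$. For real $y\ge d/2$,

$$\frac{\mathrm d}{\mathrm dy}\log A_k(y)=\sum_{i=0}^{k-2}\frac{i+1}{(y-1+i)(y+2i)}\le\frac{4k^2}{d^2}.$$

So $\log(A_k(d)/A_k(j))\le16(k/d)\log(16d/k)$, which is bounded by an absolute constant. Lemma 4(a) with $m=k$ now gives

$$n\sqrt\lambda=\sqrt{kj}\,R^{k-1}A_k(j)/k!\gtrsim b_k.$$

*Case 2: $Q<n_k(j_0)$.* Here $n_k(d)/n_k(j_0)\le D_k/D_{k-1}\le d$, so Eq. (14) gives $k\le12\log d$. Put $s=\lfloor d/2\rfloor$, and take the largest $j\in[2,j_0]$ with $n:=s\,n_{k-1}(j)\le Q$. Such a $j$ exists because $n_{k-1}(2)=2$ and $Q>d$.

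We claim that $k=2$ or $j\ge k^2$, once $d_0$ is large. This is clear if $j=j_0$. If $j<j_0$, maximality and Eq. (5) give

$$\frac{d\,(j+2k)^{k-1}}{(k-1)!}\ge s\,n_{k-1}(j+1)>D_{k-1}\ge\frac{d^{k-1}}{(k-1)!}.$$

For $k\ge3$ this forces $j+2k\ge\sqrt d$, and the claim follows from $k\le12\log d$.

If $j<j_0$, the claim and Eq. (13) give $n\ge Q/4$. If $j=j_0$, we use $n_k(j)\le j\,n_{k-1}(j)$, which holds because a harmonic of degree $k$ is determined by its gradient. It gives $n\ge(s/j_0)\,n_k(j_0)\ge Q/2$.

The claim also gives $A_{k-1}(j)\ge1/2$ and $j/(j+2k-2)\ge1/2$. Lemma 4(b) with $m=k$ yields

$$n\sqrt\lambda\gtrsim\sqrt{\frac sk}\,\frac{R^{k-1}}{(k-1)!}\gtrsim\sqrt{kd}\,\frac{R^k}{k!}\gtrsim b_k.\qquad\square$$

When the degree far exceeds the dimension, the sphere carries too few harmonics. We then use the radial direction as well.

**Lemma 6** (witnesses of high degree)**.** *There is an $m_0$, depending only on $R$, such that for every $m\ge\max\{d,m_0\}$ there is a witness with $n\gtrsim D_m$ and $\sqrt\lambda\gtrsim\varepsilon_m$.*

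*Proof.* Put $J=\lceil m/(100d)\rceil$ and $\ell=m-10J$. For $m\ge\max\{d,25\}$ we have $10J/m\le\min\{1/2,11/d\}$. Let $q$ and $\nu$ be uniform on the balls of radius 1 and $R$ in $\mathbb R^d$. Let $\mathcal G\subset L^2(q)$ be spanned by

$$g_{l,i,a}(x)=\|x\|^{2a}\,Y_{l,i}(x),\qquad 0\le l\le\ell,\quad 1\le i\le n_l(d),\quad 0\le a<J.$$

Let $\mathcal U$ consist of the functions $u(h)=(g(h/R),0)$ with $g\in\mathcal G$.

*Dimension.* The spanning functions are linearly independent, so

$$n\ge J\binom{d-1+\ell}{d-1}=\frac{Jd}{d+\ell}\,D_\ell\ge\frac{D_\ell}{200}.$$

Also $D_\ell/D_m\ge(\ell/m)^d\ge\exp(-22)$. Hence $n\gtrsim D_m$.

*Conditioning.* The Gram matrix of the spanning functions is block diagonal in $(l,i)$. Each block is a Cauchy matrix $\Gamma_{ab}=d/(y_a+y_b)$, where $y_a=d/2+l+2a\le2m$. Cauchy's determinant formula gives

$$(\Gamma^{-1})_{aa}=\frac{2y_a}d\prod_{b\ne a}\Big(\frac{y_a+y_b}{y_a-y_b}\Big)^2\le(2m)^{2J-1}.$$

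So every eigenvalue of $\Gamma$ is at least $1/\operatorname{tr}\Gamma^{-1}\ge(2m)^{-2J}$. Summing over the spanning functions, we obtain

$$\sum\langle g,g_{l,i,a}\rangle^2\ge(2m)^{-2J}\|g\|^2\qquad(g\in\mathcal G).$$

*The operator.* Let $\mathcal T$ be the integral operator on $L^2(q)$ with kernel $\exp(R\langle x,y\rangle)$. Then $\mathbb E_q\langle u,v_e\rangle^2=\|\mathcal Tg\|^2$ and $\|u\|=\|g\|$. Write $\theta_r=R^r\pi_r(d)$. By Eq. (7),

$$\mathcal T=\sum_{l,a\ge0}\sum_i\theta_{l+a}\,\frac{R^a}{2^a\,a!}\;g_{l,i,a}\otimes g_{l,i,a}.$$

All terms are positive semidefinite. Let $\beta$ be the least coefficient with $l\le\ell$ and $a<J$. Then

$$\|\mathcal Tg\|\,\|g\|\ge\langle g,\mathcal Tg\rangle\ge\beta\,(2m)^{-2J}\|g\|^2,$$

so we may take $\sqrt\lambda=\beta(2m)^{-2J}$.

*The least coefficient.* For $r=l+a\le m-9J$ we have $\theta_r/\theta_m=\prod_{i=r}^{m-1}(d+2i)/R$. The last $9J$ factors are each at least $m/R$. The product of the others is at least $\prod_{i\ge0}\min\{1,(2+2i)/R\}$, a positive constant depending only on $R$. Also $R^a/(2^aa!)\ge(\min\{1,R\}/(2m))^J$. For $m_0$ large enough, therefore,

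$$\sqrt\lambda\gtrsim\theta_m\left(\frac{m^6\min\{1,R\}}{8R^9}\right)^J\ge m\,\theta_m\ge\frac{\varepsilon_m}{\sqrt2}.\qquad\square$$

*Proof of Theorem 2.* Let $k$ be as in Eq. (2). Then $b_k/\varepsilon\le D_k$, and $\varepsilon<\varepsilon_{k-1}$ if $k\ge2$. Since $N^*\ge1$, we may ignore any case in which $\Phi\lesssim1$.

*The case $k=1$.* Lemma 4(a) with $m=1$ and $j=d$ gives the witness $(d,1/d)$. Lemma 3 gives $N^*\gtrsim\min\{d,\varepsilon^{-2}\}$, while $\Phi\le\min\{d+2,\varepsilon^{-2}\}$.

In the remaining cases it suffices, by Lemma 3, to find a witness with $n\gtrsim\Phi$ and $\sqrt\lambda\gtrsim\varepsilon$.

*The case $2\le k\le d$.* If $d<d_0$, then $\Phi\le2D_k\lesssim1$. So assume $d\ge d_0$.

If $b_k/\varepsilon\le D_{k-1}$, use Lemma 4(a) with $m=k-1$ and $j=d$. It has $n\ge D_{k-1}/6\ge\Phi/12$ and $\sqrt\lambda\gtrsim\varepsilon_{k-1}>\varepsilon$.

Otherwise use Lemma 5 with $Q=b_k/\varepsilon$. It has $n\ge Q/8\ge\Phi/16$ and $\sqrt\lambda\gtrsim b_k/Q=\varepsilon$.

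*The case $k>d$.* Here $\Phi\le D_{k-1}+D_k\le3D_{k-1}\le3\cdot4^{k-1}$. This is bounded if $k-1<m_0$. Otherwise Lemma 6 with $m=k-1$ gives the required witness. □

**Remark 1** (forced targets and random budgets). The proof of Lemma 3 bounds the error of each individual weight vector. It therefore covers weights that depend on the target, as in HTSS, with the target counted as a candidate. By Markov's inequality, Theorem 2 also holds when only the expected number of candidates is bounded.

### A.3 THE REGIMES OF TABLE 1

**Corollary 1** (rates)**.** *The entries of Table 1 hold. Moreover, $N^*\lesssim\sqrt d/\varepsilon$ always, and $N^*=o(\sqrt d/\varepsilon)$ whenever $\log(1/\varepsilon)/\log d\to\infty$.*

*Proof.* By Eq. (3) it suffices to evaluate $\Phi$. Equation (4), the bound $b_1\le2R\sqrt d$, and the bound $D_m\pi_m(d)\ge2^{-m}/m!$ give

$$\sqrt d\,\frac{(R/2)^m}{m!}\le b_m\le\sqrt d\,\frac{(2R)^m}{m!}.\tag{15}$$

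For $k\ge2$ we have $D_{k-1}\le b_{k-1}/\varepsilon$, so $\Phi\le(b_{k-1}+b_k)/\varepsilon$. For $k=1$ we have $\Phi\le1+b_1/\varepsilon$. Hence $\Phi\lesssim\sqrt d/\varepsilon$, and $\Phi=o(\sqrt d/\varepsilon)$ as $k\to\infty$. Since $\varepsilon\ge\varepsilon_k\ge(R/(d+2k))^k$, the condition $L/\log d\to\infty$ forces $k\to\infty$.

*Row 1.* If $k\ge2$, then $D_{k-1}>d\ge\varepsilon^{-2}$. If $k=1$, then $b_1/\varepsilon\ge R\sqrt d/\varepsilon\ge R\varepsilon^{-2}$.

*Row 2.* For large $d$, the index $m=\lceil\alpha\rceil+1$ has $\varepsilon_m\le d^{-\alpha}$. So $k$ is bounded in terms of $\alpha$ and $R$. Now use Eq. (15) and $\varepsilon^{-2}\ge\sqrt d/\varepsilon$.

*Rows 3 and 4.* The second entry of the minimum in Eq. (2) lies between $D_{k-1}$ and $2D_k$.

If $d=\lceil L^a\rceil$, then $\log(1/\varepsilon_m)=m\log d+O(m+\log d)$ for $m\le d$. Thus $k\sim L/(a\log L)$, and both $\log D_{k-1}$ and $\log D_k$ are asymptotic to $k\log(d/k)\sim(1-1/a)L$.

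If $d$ is fixed, then $\log(1/\varepsilon_m)=m\log m+O(m)$. Thus $k\sim L/\log L$ and $D_{k-1}\sim D_k\sim k^d/d!$. □

Solving $M\ge C_R\Phi(d,\varepsilon)$ for $\varepsilon$ in Theorem 1 gives the rates stated in the abstract. The gradient's bias and mean squared error are $O(d/M^2)$ in every dimension, and $\exp(-\Omega(M^{1/d}\log M))$ when $d$ is fixed.
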